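# Maximum Likelihood Is Nearly Value Equivalent at Most Model Ranks

Claude

*Autonomous unpublished manuscript*

## Abstract

The value equivalence principle asks a model to reproduce the Bellman updates of chosen functions. It was proposed as an alternative to maximum likelihood estimation (MLE) for models of limited capacity. We ask how far from value equivalent the maximum-likelihood model is. We use the rank-constrained models on which the two approaches were compared, and measure the error on all bounded functions at once. Our main result bounds this error by the local slope of the log-loss as a function of log-rank, up to a logarithmic factor. The bound does not require the loss to be small, and it improves quadratically on the usual argument. Consequently, at a typical rank up to $N$, every maximum-likelihood model has error $O((1+I)\ln\ln N/\ln N)$. Here $I$ is the mutual information between a state-action pair and the next state, and the number of states plays no role. No training criterion does much better: we show that the minimax error at rank $k$ is $(1+o(1))I/\ln k$. Finally, exceptional ranks cannot be avoided. For every $k$ there is an environment with $I\le6$ in which MLE at rank $k$ has constant error, although a model of rank two has error $O(k^{-1/2})$.

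## 1 Introduction

A model too small to describe its environment must get something wrong, and the training loss determines what. Grimm et al. [1] proposed to spend the available capacity on the Bellman updates of a chosen set of functions. They showed that MLE can miss a value-equivalent model even when one is available. They also found experimentally that their loss outperforms MLE when the rank of the transition matrix is constrained.

Often the relevant functions are unknown when the model is learned, for example because the reward is revealed later. One would then like value equivalence with respect to every function. In its exact form this requirement leaves only the true model [1]. In approximate form it is much weaker than asking for accurate next-state distributions, so a loss designed for it might be far more economical than likelihood. In this paper we ask whether that is so.

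Our primary contribution is to show that, in the worst case over environments, likelihood is almost as economical as any loss can be. We prove that a maximum-likelihood model can have a large Bellman error only if the likelihood is still improving quickly at nearby ranks. The total improvement is limited, so the error is small at most ranks. We then determine the best error achievable at a given rank, including its leading constant, and find that MLE matches it up to an iterated logarithm.

We also show what the value-equivalence loss retains. It achieves the optimal rate at every rank, whereas MLE can fail at any rank fixed in advance, even when a tiny model handles all functions well.

## 2 Background

Consider a finite Markov decision process with states $\mathcal S$, actions $\mathcal A$, transition kernel $P$ and discount $\gamma$. We take the reward to be known. Let $\mathcal X=\mathcal S\times\mathcal A$, and let $\mu$ be the data distribution on $\mathcal X$. A transition $(X,Y)$ has law $p(x,y)=\mu(x)P(y|x)$, and $\nu$ denotes the law of $Y$. The *information* of the environment is
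$$I=I(X;Y)=\mathrm{KL}(p\,\|\,\mu\otimes\nu).$$
Logarithms are natural. If all next-state distributions have density at most $B$ with respect to a common distribution, then $I\le\ln B$.

A *model of rank $k$* is a kernel $\tilde P=DK$, where $D\in\mathbb R^{\mathcal X\times k}$ and $K\in\mathbb R^{k\times\mathcal S}$ are row-stochastic. We write $\mathcal M_k$ for the set of these models. Grimm et al. [1] fit one such factorization per action. Our results apply to that variant action by action, with $\mathcal X=\mathcal S$.

The *log-loss* of a model is $\mathrm{KL}(p\|q)$, where $q(x,y)=\mu(x)\tilde P(y|x)$. Let $\ell(k)$ be its minimum over $\mathcal M_k$. An *MLE of rank $k$* is any minimizer. The curve $\ell$ is nonnegative and nonincreasing, and $\ell(1)=I$.

## 3 Value equivalence with respect to all functions

**Definition 1 (Value-equivalence error).** The error of a model $\tilde P$ is
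$$\varepsilon(\tilde P)=\max_{\|v\|_\infty\le1}\ \sum_{x}\mu(x)\,\big|Pv(x)-\tilde Pv(x)\big|.$$

Up to the factor $\gamma$, this is the loss of [1] for the policies that repeat a single action, in a weighted $\ell_1$ norm and for the worst bounded function. Because it covers functions computed from the model itself, it controls planning for every reward.

**Property 1.** *Fix a start distribution, and suppose that every policy has normalized discounted occupancy at most $C\mu$. Then, for every reward with values in $[0,1]$, a policy that is optimal in $\tilde P$ loses at most $\gamma C\varepsilon(\tilde P)/(1-\gamma)^2$ in expected return.*

All proofs are in the appendix.

## 4 The value-equivalence error of maximum likelihood

### 4.1 A bound from the likelihood curve

Two bounds on the error of an MLE of rank $k$ follow from familiar arguments. Pinsker's inequality gives $\sqrt{2\ell(k)}$, which is useful only if the model class nearly contains the environment.

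The second argument is the one behind weak regularity [6] and multicalibration by loss minimization [8]. Correcting the model on its worst function doubles the rank and lowers the log-loss by at least $\varepsilon^2/2$. Hence
$$\varepsilon\le\sqrt{2\,(\ell(k)-\ell(2k))}.\tag{1}$$

Our main result replaces the square root of this slope by, essentially, the slope itself.

**Proposition 1.** *Let $1\le j\le k$, and let $\tilde P\in\mathcal M_k$ have log-loss at most $\ell(k)+\eta$. Then*
$$\varepsilon(\tilde P)\le 2\,\big[\ell(j)-\ell(4k)\big]+5\sqrt{\ell(k)-\ell(k+2j)+\eta}.\tag{2}$$

To read (2), take $\eta=0$ and suppose that $\ell$ falls at a small rate $\lambda$ per unit of log-rank between $\lambda k\ge1$ and $4k$. With $j\approx\lambda k$, the first term is $O(\lambda\ln(1/\lambda))$ and the second is $O(\lambda)$. Inequality (1) gives only $O(\sqrt\lambda)$.

The idea is to let a smaller model carry the correction. We restrict an MLE of rank $j$ to the set of transitions that $\tilde P$ underweights, and mix it into $\tilde P$. This costs only $2j$ new latent states. It fails to help only if the smaller model is much worse than $\tilde P$ on that set. In that case, splicing the two models shows that $\ell(4k)$ is much smaller than $\ell(j)$.

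Since the curve can fall by at most $I$ in total, (2) is small at most ranks on a logarithmic scale.

**Proposition 2.** *Let $\varepsilon_k$ be the largest error of an MLE of rank $k$. Let $H=\sum_{k\le N}1/k$, and draw $k\in\{1,\dots,N\}$ with probability $1/(kH)$. In every environment,*
$$\mathbb E\,\varepsilon_k\le\frac{2(1+\ln H)+2I(1+\ln 4H)+10\sqrt I}{H}=O\!\left(\frac{(1+I)\ln\ln N}{\ln N}\right).$$

For fixed $I$, MLE therefore reaches error $\epsilon$ by rank $\exp(O(\epsilon^{-1}\ln(1/\epsilon)))$. Inequality (1) gives $\exp(O(\epsilon^{-2}))$.

**Remark 1.** The improvement depends on the ability to mix models. For state aggregation, where $D$ has entries in $\{0,1\}$, there is for each $k\ge2$ an environment with $I\le1$ in which every model with $k$ clusters has error at least $1/(2\sqrt{\lceil8\ln k\rceil})$.

### 4.2 The best that any loss can achieve

We now compare MLE with the model that minimizes $\varepsilon$ directly.

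**Proposition 3.** *(a) There are absolute constants $C,k_0$ such that, for $k\ge k_0$ and $L=\ln k$, every environment has a model $\tilde P\in\mathcal M_k$ with*
$$\varepsilon(\tilde P)\le\frac{I}{L-5\sqrt{L\ln L}}+\frac{C}{L^2}.$$

*(b) If $0<I\le\ln n$, there is an environment with $n$ states and information at most $I$ in which, for every $k$, every $\tilde P\in\mathcal M_k$ satisfies*
$$\varepsilon(\tilde P)\ge\frac{I}{\ln n}\Big(1-\frac{k+1}{n}\Big).$$

Taking $n=\lceil k\ln k\rceil$ shows that, for every fixed $I>0$, as $k\to\infty$,
$$\sup_{\text{information}\,\le I}\ \min_{\tilde P\in\mathcal M_k}\varepsilon(\tilde P)=(1+o(1))\,\frac{I}{\ln k}.$$

Taking $n=2N+2$ gives a single environment in which all models of rank at most $N$ have error at least $I/(2\ln(2N+2))$. Thus no learning rule improves the rate in Proposition 2 by more than a factor of order $\ln\ln N$.

### 4.3 Exceptional ranks

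One might hope that Proposition 2 holds at every large rank. It does not.

**Proposition 4.** *For every $k\ge2$ there is a single-action environment, with $\mu$ stationary and $I\le6$, in which every MLE of rank $k$ has error at least $1/64$, while some model of rank two has error at most $15/\sqrt k$.*

This strengthens Proposition 3 of [1], which shows that MLE can miss a model tailored to one known function. Here the competing model serves all functions, its rank is much smaller, and the gap persists as $k$ grows with $I$ bounded.

## 5 The bound in practice

The right-hand side of (2) involves only differences of log-losses. It requires neither the entropy of the environment nor a search for the worst function. One can therefore choose the rank by minimizing (2).

Suppose, for example, that the losses follow a scaling law $\ell(i)=\ell_0+c\,i^{-\alpha}$ for $i\le4k$. With $j=\lceil k^{(1+\alpha)/(1+2\alpha)}\rceil$, inequality (2) gives
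$$\varepsilon_k=O\big(k^{-\alpha(1+\alpha)/(1+2\alpha)}\big),$$
whatever the floor $\ell_0$. For small $\alpha$, this exponent is nearly twice the $\alpha/2$ given by (1).

Proposition 1 also applies to the empirical distribution of $m$ independent transitions, where $\ell$ becomes the curve of optimal training losses. The resulting guarantee transfers to the environment at a cost that does not depend on the rank.

**Property 2.** *Let $\hat\varepsilon$ be the error computed for the empirical distribution. With probability at least $1-\delta$, every model satisfies*
$$\varepsilon(\tilde P)\le\hat\varepsilon(\tilde P)+\sqrt{8\big((|\mathcal X|+|\mathcal S|)\ln2+\ln(1/\delta)\big)/m}.$$

## 6 Related work

Farahmand et al. [2] introduced a model loss that takes the worst case over a class of value functions, and related it to likelihood through Pinsker's inequality. Later work developed proper [3] and approximate [4] value equivalence. Arumugam and Van Roy [5] study capacity through rate-distortion theory. Their information measures what an agent learns about an unknown environment, while ours measures dependence within one transition. Agarwal et al. [9] analyze MLE for low-rank and latent-variable dynamics, assuming that the model class contains the environment.

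The closest precedent for Proposition 2 is due to Błasiok et al. [8]. They show that loss minimization yields multicalibration at all but a few model sizes, and we take from them the idea of averaging over sizes. Their error is the square root of a loss decrement, as in (1), and they show that this dependence is tight for juntas. Proposition 1 goes below the square root by using mixtures.

Definition 1 is equivalent to the cut norm of Frieze and Kannan [6]. Conlon and Fox [7] showed that weak regularity partitions can require $2^{\Omega(\epsilon^{-2})}$ parts, and Remark 1 is a simple analogue of their result. Frieze and Kannan also give short decompositions with signed coefficients, but these need not define transition kernels.

Our proofs use several standard tools. Improving a likelihood by adding mixture components goes back at least to Lindsay [10]. The proof of Proposition 3(a) combines regularized maximum-entropy duality [11], a Gaussian decomposition of Hubbard–Stratonovich type (see [12, 13] for related decompositions), and sampling of a latent variable in the manner of Wyner [14]. The additional ingredient, which gives the leading constant one, is Lemma 3.

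## 7 Conclusion

For rank-constrained models, the Bellman error of maximum likelihood is controlled by how quickly the likelihood is still improving. This makes MLE nearly minimax optimal for value equivalence on all functions, at most ranks. The value-equivalence loss can still be far better for particular functions, environments and ranks.

We have not determined whether the factor $\ln\ln N$ in Proposition 2 is necessary. Our results concern global and near-global optima, and do not address the cost of finding them.

## A Appendix

### A.1 Proofs

For a matrix $M$ on $\mathcal X\times\mathcal S$, let
$$\|M\|=\max_{f,g}\sum_{x,y}M(x,y)f(x)g(y),$$
where $f$ and $g$ take values in $\{\pm1\}$. Then $\varepsilon(\tilde P)=\|p-q\|$ for $q=\mu\tilde P$.

**Proof of Property 1.** The values of a policy $\pi$ in the environment and in the model satisfy the usual simulation identity
$$v_\pi-\tilde v_\pi=\gamma(\mathrm{Id}-\gamma P_\pi)^{-1}(P_\pi-\tilde P_\pi)\tilde v_\pi .$$
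The matrix $P_\pi-\tilde P_\pi$ annihilates constants, and $\tilde v_\pi$ is within $1/(2(1-\gamma))$ of a constant. So the two expected returns differ by at most $\gamma C\varepsilon(\tilde P)/(2(1-\gamma)^2)$. Apply this to the optimal policies of the model and of the environment. ∎

**Proof of Property 2.** Let $\hat p$ and $\hat\mu$ be the empirical laws. Since $\|\mu-\hat\mu\|_1\le\|p-\hat p\|$, the triangle inequality gives $\varepsilon\le\hat\varepsilon+2\|p-\hat p\|$. Hoeffding's inequality and a union bound give $\Pr(\|p-\hat p\|>t)\le2^{|\mathcal X|+|\mathcal S|}e^{-mt^2/2}$. ∎

To prove Proposition 1 it is convenient to drop normalization. Let $\mathcal C_k$ be the set of sums of at most $k$ nonnegative rank-one matrices. For $q\ge0$ and $E\subseteq\mathcal X\times\mathcal S$, put
$$\Phi_E(q)=\sum_{E}\Big(p\ln\frac pq-p+q\Big),$$
and omit the subscript when $E$ is the whole space. For $q=\mu\tilde P$, the quantity $\Phi(q)$ is the log-loss.

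**Lemma 1.** *Normalizing the rows of $q\in\mathcal C_k$ gives a model in $\mathcal M_k$, and $\Phi(q)\ge\ell(k)$.*

*Proof.* Write $q=\sum_za_z\otimes b_z$ with probability vectors $b_z$. Take $K(z,\cdot)=b_z$ and $D(x,z)\propto a_z(x)$, choosing $D$ arbitrarily on zero rows. Let $\mu'$ be the vector of row sums of $q$. Then $\Phi(q)$ is the log-loss of $DK$ plus $\sum_x(\mu\ln(\mu/\mu')-\mu+\mu')$, and this sum is nonnegative. ∎

**Proof of Proposition 1.** Let $q=\mu\tilde P$, and let $q'$ be the joint law of an MLE of rank $j$. Both are positive on the support of $p$. Choose $f,g$ attaining $\varepsilon=\|p-q\|$, and let $E=\{(x,y):f(x)g(y)=1\}$. Since $p$ and $q$ both have mass one,
$$p(E)-q(E)=\varepsilon/2.$$
Each of $E$ and $E^c$ is a disjoint union of two rectangles. Multiplication by either indicator therefore maps $\mathcal C_i$ into $\mathcal C_{2i}$.

*Splicing.* Let $a=\Phi_E(q')-\Phi_E(q)$. The matrix $q\mathbf 1_E+q'\mathbf 1_{E^c}$ belongs to $\mathcal C_{4k}$, and its value of $\Phi$ is $\ell(j)-a$. By Lemma 1,
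$$a\le\Delta:=\ell(j)-\ell(4k).$$

*Mixing.* For $w>0$, let $q_w=q+wq'\mathbf 1_E\in\mathcal C_{k+2j}$. On the support of $p$, concavity of the logarithm gives
$$\ln\frac{q+wq'}{q}\ge\ln(1+w)+\frac{w}{1+w}\ln\frac{q'}q\ge\frac{w}{1+w}\Big(1+\ln\frac{q'}q\Big).$$
By the definition of $a$, we have $\sum_Ep\ln(q'/q)=q'(E)-q(E)-a$. Hence
$$
\begin{aligned}
\Phi(q)-\Phi(q_w)&=\sum_Ep\ln\frac{q+wq'}q-wq'(E)\\
&\ge\frac w{1+w}\big[p(E)-q(E)-a-wq'(E)\big]\\
&\ge\frac w{1+w}\,(u-w),\qquad\text{where }u=\varepsilon/2-\Delta .
\end{aligned}
$$

If $u\le0$, then (2) holds. Otherwise $0<u\le1$, and the choice $w=u/2$ makes the last expression at least $u^2/6$. By Lemma 1, the left side is at most $\ell(k)+\eta-\ell(k+2j)$. Since $\varepsilon=2\Delta+2u$ and $2\sqrt6<5$, inequality (2) follows. ∎

**Proof of Proposition 2.** Since $\varepsilon_k\le2$, the ranks $k<H$ contribute at most $2(1+\ln H)/H$.

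For $k\ge H$, apply (2) with $j_k=\lceil k/H\rceil$, so that $j_k\le k$ and $j_k\le2k/H$. Let $d_i=\ell(i)-\ell(i+1)$. These numbers are nonnegative and sum to at most $I$.

The term $d_i$ occurs in $\ell(j_k)-\ell(4k)$ only if $i/4<k\le iH$. The sum of $1/k$ over that range is at most $1+\ln4H$. So the first term of (2) contributes at most $2I(1+\ln4H)/H$.

The term $d_i$ occurs in $\ell(k)-\ell(k+2j_k)$ only if $k\le i<k+2j_k$. If $k'$ is the least such $k\ge H$, there are at most $i-k'+1\le2j_{k'}\le4k'/H$ of them. Their reciprocals sum to at most $4/H$. Therefore
$$\mathbb E\big[\mathbf 1_{k\ge H}\,(\ell(k)-\ell(k+2j_k))\big]\le4I/H^2 .$$
By Jensen's inequality, the second term of (2) contributes at most $10\sqrt I/H$. ∎

Proposition 3(a) needs three lemmas. In them we restrict $\mathcal X$ and $\mathcal S$ to the supports of $\mu$ and $\nu$, and $|\cdot|$ is the Euclidean norm.

**Lemma 2.** *For every $\Lambda>0$ there is a distribution*
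$$q(x,y)=\mu(x)\nu(y)\,a(x)b(y)\,e^{F(x)\cdot G(y)}\tag{3}$$
*with marginals $\mu$ and $\nu$, positive $a$ and $b$, and vectors satisfying $|F(x)|^2=|G(y)|^2=\Lambda$, such that $\|p-q\|\le I/\Lambda$.*

*Proof.* Let $\mathcal K$ be the convex hull of the sign matrices $f\otimes g$. Minimize
$$\sum\mu\nu\, e^{c+u}-\langle p,c+u\rangle$$
over $u\in\Lambda\mathcal K$ and matrices of the form $c(x,y)=\ln a(x)+\ln b(y)$. Since $\langle p,c\rangle=\langle\mu\otimes\nu,c\rangle$, the objective is at least $\sum\mu\nu(e^{c-\Lambda}-c)-\Lambda$. This is coercive in $c$, so a minimizer exists. Put $q=\mu\nu\, e^{c+u}$.

Optimality in $c$ gives the marginals. Optimality in $u$ gives $\langle p-q,u'\rangle\le\langle p-q,u\rangle$ for all $u'\in\Lambda\mathcal K$. As $\langle p-q,c\rangle=0$,
$$\Lambda\|p-q\|=\langle p-q,c+u\rangle=I-\mathrm{KL}(p\|q)-\mathrm{KL}(q\|\mu\otimes\nu)\le I .$$

Finally, write $u=\sum_t\lambda_tf_t\otimes g_t$ with $\lambda_t\ge0$ and $\sum_t\lambda_t=\Lambda$. Take $F=(\sqrt{\lambda_t}f_t)_t$ and $G=(\sqrt{\lambda_t}g_t)_t$. ∎

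**Lemma 3.** *Let $(X,Y)$ have the law (3), and let $Z=F(X)+G(Y)+\xi$, where $\xi$ is an independent standard Gaussian vector. Then $X$ and $Y$ are independent given $Z$. For $0<\eta<1$, put*
$$M=\eta^{-2}\exp\Big(1+\Lambda+\sqrt{8\Lambda\ln(1/\eta)}\Big),\qquad\beta=(2\Lambda+3)\eta .$$
*Writing $q(\cdot|z)$ for conditional laws given $Z=z$, each of the events $q(X|Z)>M\mu(X)$ and $q(Y|Z)>M\nu(Y)$ has probability at most $\beta$.*

*Proof.* Let $\varphi$ be the standard Gaussian density. The identity
$$e^{F\cdot G}\varphi(z-F-G)=e^{-\Lambda}\varphi(z)\,e^{z\cdot F}e^{z\cdot G}$$
proves conditional independence. By symmetry it suffices to bound the first event.

Since $1/b(y)=\sum_x\mu(x)a(x)e^{F(x)\cdot G(y)}$, the values of $\ln b$ lie in an interval of length $2\Lambda$. Partition $\mathcal S$ into at most $2\Lambda+1$ bins on each of which $\ln b$ varies by at most one.

For a set $B$, let $\bar G_B$ be the $\nu$-average of $G$ over $B$. Call $y$ *good* if its bin contains a set $B$ with $\nu(B)\ge\eta$ and $|G(y)-\bar G_B|^2\le\Lambda$. The bad points of each bin have mass less than $\eta$. Otherwise we could take $B$ to be the set of these points. The average of $|G-\bar G_B|^2$ over $B$ is $\Lambda-|\bar G_B|^2$, so one of them would be good. Hence $Y$ is bad with probability at most $(2\Lambda+1)\eta$.

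For each good $y$, fix such a set $B$ and put $W(y)=G(y)-\bar G_B$. The marginal constraint and Jensen's inequality give, for every $x$,
$$1=a(x)\sum_{y'}\nu(y')b(y')e^{F(x)\cdot G(y')}\ge a(x)\,b(y)\,e^{-1}\eta\;e^{F(x)\cdot\bar G_B}.$$
It follows that
$$q(x|y)/\mu(x)\le\eta^{-1}e^{1+F(x)\cdot W(y)}.\tag{4}$$

Let $h_y$ be the density of $Z$ given $Y=y$. By conditional independence and Bayes' rule,
$$q(X|Z)=q(X|Y,Z)=q(X|Y)\,\varphi(\xi)/h_Y(Z).$$
Given a good $Y=y$, the event $h_y(Z)<\eta\,\varphi(Z-G(y)-W(y))$ has probability at most $\eta$, as one sees by integrating $h_y$ over it. Outside this event we use (4) and $Z-G-W=\xi+F-W$ to obtain
$$
\begin{aligned}
\frac{q(X|Z)}{\mu(X)}&\le\eta^{-2}\exp\Big(1+F\cdot W+\tfrac12|F-W|^2+\xi\cdot(F-W)\Big)\\
&\le\eta^{-2}\exp\big(1+\Lambda+\xi\cdot(F-W)\big).
\end{aligned}
$$
The second line holds because $F\cdot W+\frac12|F-W|^2=\frac12(|F|^2+|W|^2)\le\Lambda$.

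Finally, $|F-W|\le2\sqrt\Lambda$ and $\xi$ is independent of $(X,Y)$. So $\xi\cdot(F-W)$ exceeds $\sqrt{8\Lambda\ln(1/\eta)}$ with probability at most $\eta$. The three exceptional probabilities sum to at most $\beta$. ∎

**Lemma 4.** *In the setting of Lemma 3, some $\hat q\in\mathcal C_k$ satisfies $\|\hat q-q\|\le8(\beta+\sqrt{M/k})$.*

*Proof.* Draw independent copies $z_1,\dots,z_k$ of $Z$, and let
$$\hat q(x,y)=\frac1k\sum_iq(x|z_i)\,q(y|z_i).$$
For a class $\mathcal H$ of functions of $z$, define $R(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\frac1k\sum_is_ih(z_i)$, where the $s_i$ are independent uniform signs. We use two standard facts [15, Lemmas 26.2 and 26.9]:

- *Symmetrization:* $\mathbb E\sup_{h}\big(\frac1k\sum_ih(z_i)-\mathbb Eh\big)\le2R(\mathcal H)$.
- *Contraction:* composing the functions of $\mathcal H$ with a 1-Lipschitz map does not increase $R$.

Let $\bar f(z)=\mathbb E[f(X)|Z=z]$ and $\bar g(z)=\mathbb E[g(Y)|Z=z]$, and let $R_X$ and $R_Y$ be the complexities of these two classes. Then
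$$\langle\hat q-q,f\otimes g\rangle=\frac1k\sum_i\bar f(z_i)\bar g(z_i)-\mathbb E\bar f\bar g .$$
We have $\bar f\bar g=\frac14(\bar f+\bar g)^2-\frac14(\bar f-\bar g)^2$, and $t\mapsto\pm t^2/4$ is 1-Lipschitz on $[-2,2]$. The two facts give $\mathbb E\|\hat q-q\|\le4(R_X+R_Y)$.

Now $R_X=\sum_x\mathbb E\big|\frac1k\sum_is_i\,q(x|z_i)\big|$. Terms with $q(x|z_i)>M\mu(x)$ contribute at most $\beta$ in total. For each $x$, the remaining terms have second moment at most $M\mu(x)\,\mathbb E\,q(x|Z)=M\mu(x)^2$, so they contribute at most $\mu(x)\sqrt{M/k}$. Thus $R_X\le\beta+\sqrt{M/k}$, and likewise for $R_Y$. ∎

**Proof of Proposition 3.** (a) Take $q$ from Lemma 2 and $\hat q$ from Lemma 4. The row sums of $\hat q$ are within $\|\hat q-q\|$ of $\mu$ in $\ell_1$. Rescaling the rows to have sums $\mu$ therefore changes $\hat q$ by at most $\|\hat q-q\|$ in entrywise $\ell_1$ norm. By Lemma 1 we obtain a model in $\mathcal M_k$ with
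$$\varepsilon\le I/\Lambda+16\big(\beta+\sqrt{M/k}\big).$$
Choose $\eta=L^{-3}$ and $\Lambda=L-5\sqrt{L\ln L}$, which is positive for large $k$. Then $\beta=O(L^{-2})$ and
$$M/k\le L^6\exp\big(1-(5-\sqrt{24})\sqrt{L\ln L}\big)=O(L^{-4}).$$

(b) Take one action, uniform $\mu$, and $\alpha=I/\ln n$. The environment stays in place with probability $\alpha$, and otherwise moves to a uniformly random state. By convexity of the KL divergence, its information is at most $\alpha\ln n=I$.

Given $\tilde P=DK$, let $v$ be a vertex of the polytope
$$\Big\{v\in[-1,1]^n:\ Kv=0,\ \sum_sv(s)=0\Big\}.$$
There are $k+1$ equality constraints, so at least $n-k-1$ coordinates of $v$ equal $\pm1$. Since $Pv=\alpha v$ and $\tilde Pv=0$, the claim follows. ∎

### A.2 Examples

**Proof of Remark 1.** Let $d=\lceil8\ln k\rceil$, $\sigma=d^{-1/2}$ and $\mathcal S=\{\pm1\}^d$, with one action and uniform $\mu$. The coordinates evolve independently, with $\mathbb E[Y_i|X]=\sigma X_i$. Each coordinate carries information at most $\sigma^2$, so $I\le1$.

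Let $Z$ be the cluster of $X$, and let $m_i=\mathbb E[X_i|Z]$. The model's prediction depends only on $Z$, so its error on $v(y)=y_i$ is at least $\sigma(1-\mathbb E|m_i|)$. Pinsker's inequality and independence of the coordinates give
$$\sum_i\mathbb Em_i^2\le2\sum_iI(X_i;Z)\le2\,I(X;Z)\le2\ln k\le d/4 .$$
So some $i$ has $\mathbb E|m_i|\le1/2$, and the error is at least $\sigma/2$. ∎

**Proof of Proposition 4.** Let $\rho=1/200$ and $\sigma=1/32$. A state is a triple
$$S=(U,B,F)\in\{1,\dots,k\}\times\{0,1\}^k\times\{\pm1\}.$$
Let $P_0$ be the law of $k$ independent Bernoulli($\rho$) bits, and let $P_i$ be $P_0$ conditioned on bit $i$ being one. The components of the next state $S'$ are drawn independently: $U'$ is uniform, $B'\sim P_U$, and $F'$ has mean $\sigma F$.

Under the stationary law the three components are independent, with $U$ and $F$ uniform. Thus
$$I=I(U;B')+I(F;F')\le\ln200+\sigma^2<6.$$

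*A good model of rank two.* Use $F$ as the latent state, draw $B'$ from $P_0$, and draw $U'$ and $F'$ correctly. Fix $v$ and the value of $F$, and let $\bar v(b)$ be the average of $v$ over $U'$ and $F'$. The discrepancy at $U=i$ is $\mathbb E_{P_0}[\bar v(b)(b_i-\rho)/\rho]$. The functions $(b_i-\rho)/\rho$ are orthogonal with squared norm $199$. By Bessel's inequality the squared discrepancies sum to at most $199$, so the error is at most $\sqrt{199/k}\le15/\sqrt k$.

*The structure of an MLE.* Let $DK$ be an MLE of rank $k$, with joint law $q$. Draw $(S,S')\sim p$, and then draw $Z=z$ with probability proportional to $D(S,z)K(z,S')$. Let $D^\circ$ and $K^\circ$ be the resulting laws of $Z$ given $S$ and of $S'$ given $Z$. The chain rule gives the identity underlying the EM algorithm:
$$\ell(k)=I(S;S'|Z)+\mathbb E\,\mathrm{KL}\big(D^\circ(S,\cdot)\|D(S,\cdot)\big)+\mathbb E\,\mathrm{KL}\big(K^\circ(Z,\cdot)\|K(Z,\cdot)\big).$$
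By data processing, $D^\circ K^\circ$ has log-loss at most $I(S;S'|Z)$. Optimality forces the last two terms to vanish, so
$$q(s,s')=\sum_z\Pr(z)\Pr(s|z)\Pr(s'|z).\tag{5}$$
The model that uses $U$ as its latent state has log-loss $I(F;F')\le\sigma^2$. Hence
$$I(U;B'|Z)\le I(S;S'|Z)=\ell(k)\le\sigma^2.\tag{6}$$

*The latent state nearly coincides with $U$.* Fix $z$. Put $\alpha_i=k\Pr(U=i,Z=z)\le1$ and $A=\sum_i\alpha_i=k\Pr(z)$. Relabel so that $\alpha_1\ge\alpha_2\ge\cdots\ge\alpha_k$, set $\alpha_{k+1}=0$, and let $t_i=\sum_{m>i}\alpha_m$. We claim that
$$t_1\le4A\;I(U;B'|Z=z)+\tfrac12(1-\alpha_1),\tag{7}$$
where the first term is zero if $A=0$.

If $A<1/2$, then $t_1<1/2-\alpha_1$ and (7) holds. Suppose $A\ge1/2$. Let $\delta$ be the probability that $B'_U=0$ when $U$ and $B'$ are drawn independently from their laws given $z$. This event is impossible under their joint law, so
$$I(U;B'|Z=z)\ge-\ln(1-\delta)\ge\delta .$$

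The measure $\lambda_i(b)=k\Pr(U=i,B'=b,Z=z)$ has mass $\alpha_i$ and is dominated by $P_i$. With $\psi_i(b)=\sum_{m>i}\alpha_m(1-b_m)$, we have $A^2\delta\ge\sum_i\int\psi_i\,d\lambda_i$.

Under $P_i$, the function $\psi_i$ has mean $(1-\rho)t_i$ and variance at most $\rho\alpha_{i+1}t_i$. The density $d\lambda_i/dP_i$ has second moment at most $\alpha_i$. By the Cauchy–Schwarz inequality,
$$A^2\delta\ge(1-\rho)\sum_i\alpha_it_i-\sqrt\rho\sum_i\sqrt{\alpha_i\alpha_{i+1}t_i}.$$
The first sum equals $(A^2-\sum_i\alpha_i^2)/2\ge At_1/2$. In the second sum, the term $i=1$ is at most $\sqrt A\,t_1$ and each other term is at most $\sqrt A\,\alpha_i$, for a total of at most $2\sqrt A\,t_1$. Therefore
$$A\delta\ge t_1\Big(\frac{1-\rho}2-2\sqrt{2\rho}\Big)\ge\frac{t_1}4,$$
which proves (7).

There are $k$ values of $z$, and $\sum_zA(z)=k$. So we may define $\tau$ by
$$k\tau=\sum_zt_1(z)=\sum_z\big(1-\alpha_1(z)\big).$$
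Summing (7) and using (6) gives $\tau\le4\sigma^2+\tau/2$, that is, $\tau\le8\sigma^2$.

*The error.* Let $u_z$ be the value of $U$ that attains $\alpha_1(z)$. Since $\mathbb E[F\,\mathbf 1_{U=u_z}]=0$,
$$\sum_z\big|\mathbb E[F\,\mathbf 1_{Z=z}]\big|\le\sum_z\Pr\big(\{Z=z\}\triangle\{U=u_z\}\big)=2\tau .$$
By (5), $\mathbb E_q[FF']\le2\tau\le16\sigma^2$, whereas $\mathbb E_p[FF']=\sigma$. The error of the MLE on the function $v(U,B,F)=F$ is therefore at least $\sigma-16\sigma^2=1/64$. ∎
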